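# Sharp Error Bounds for Reinforcement Learning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reinforcement learning trees (RLT) of Zhu, Zeng and Kosorok split each node on the variable with the largest permutation importance in an embedded model. Their main theorem assumes a lower bound on the signal in every node, and its rate exponent is super-exponentially small in the number $p_1$ of strong variables. In this paper, we prove an oracle inequality for RLT that needs neither a signal condition nor a separate sample for the terminal nodes. It has three consequences. First, in the original setting with node size $n^\gamma$, the risk is exactly of order $n^{-2(1-\gamma)/p_1}$. Second, RLT can converge faster than its embedded model. For sufficiently smooth regression functions it attains $n^{-2/(2+p_1)}$ even when the embedded model suffers the full curse of dimensionality. Last, a fully specified RLT adapts to unknown sparsity and anisotropic smoothness and attains the minimax rate $n^{-2\alpha/(2\alpha+p_1)}+(\log p)/n$, with no additional logarithmic factor.

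*Keywords and phrases:* Reinforcement learning trees, permutation importance, variable muting, oracle inequality, minimax rate.

## 1. Introduction

When only $p_1$ of $p$ covariates carry signal, a regression tree should converge as if the dimension were $p_1$. Proving this for a tree grown from the top down raises two difficulties. First, a strong variable may have no marginal effect, and in some nodes it may have almost no effect at all. Second, every node is selected with the same observations that are later used to split it. Before describing our results, we review what is known.

The first rates concerned partitions that do not use the responses. Biau (2012) and Klusowski (2021) obtained rates depending only on $p_1$ for centered forests, provided the splitting probabilities concentrate on the strong variables. Mourtada et al. (2020) showed that Mondrian forests are minimax optimal in the ambient dimension. Trees chosen by global optimization adapt to anisotropy (Donoho, 1997; Akakpo, 2012). In high dimensions, Bayesian forests (Jeong and Ročková, 2023) and empirical risk minimizing trees (Xu, Ghosh and Tan, 2026) are optimal up to logarithmic factors, over classes that also allow spatial heterogeneity.

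Guarantees for greedy trees need more structure, such as additivity (Klusowski and Tian, 2024) or sufficient impurity decrease (Chi et al., 2022). Under the latter and further conditions, Xu, Cai and Tan (2026) obtained pointwise rates for CART that are optimal up to logarithms. Vu and Watson (2026) studied forests with oracle CART splits under spectral assumptions. Some restriction is unavoidable for rules based on marginal effects (Tan et al., 2024).

Zhu, Zeng and Kosorok (2012, 2015), henceforth ZZK, replaced marginal effects by the permutation importance of Breiman (2001), computed from a model fitted inside the node. We use the numbering of their 2012 report. Their Theorem 4.8 bounds the squared error by $O_p(n^{-C})$ for fixed $p$. It requires a lower bound on the importance of every strong variable in every node (their Assumption 4.3). The exponent supplied by their Lemma 7.1 is at most $2p_1^{-(p_1+1)}$. For $p_1=5$ this is below $0.0002$, whereas the minimax exponent is $2/7$. Their Section 6.3 asks for a tight bound, for consistency with smaller nodes, and for a rate free of the number $p_0$ of protected variables.

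We address all three questions through one oracle inequality, Theorem 4.5.

- Theorem 4.6 removes the signal condition, covers every node size $n^\gamma$, and gives matching lower bounds.
- Theorem 4.8 shows that the rate of the embedded model can disappear from the rate of the tree.
- Theorem 4.9 gives the exact minimax rate when $p$ diverges. To our knowledge, it is the first such result for a greedily grown tree that holds uniformly over a sparse smoothness class.

Several ingredients are borrowed. Permutation importance is known to be related to total Sobol indices (see Bénard et al., 2022). Bounding the error in a node by a sum of importances is the strategy of ZZK, and also of Blanc et al. (2020) for Boolean functions. Weighted union bounds over models are standard (Barron et al., 1999). Our main step is to analyze the tree at the first unnecessary split on each branch, which avoids having to prove that all splits are good.

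Section 2 introduces the model and Section 3 the algorithm. Section 4 states the results, Section 5 discusses their scope, and Section 6 contains the proofs.

## 2. Statistical model

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f(X)+\epsilon,\qquad E(\epsilon\mid X)=0,$$
and $X$ has law $P$ on $\mathcal X=[0,1]^p$, with $p\ge2$. The function $f$ depends only on the coordinates in an unknown set $\mathcal S$ of $p_1\ge1$ strong variables. The others are noise variables. The loss is $\|\hat f-f\|^2=\int(\hat f-f)^2dP$.

A box $A$ is a product of intervals. It has side lengths $\ell_j(A)$ and volume $|A|$, and it contains $n_A$ observations. Put $\|g\|_A^2=|A|^{-1}\int_Ag^2dx$. Smoothness is measured by
$$\omega_j(h)^2=\sup_{0<t\le h}\int\{f(x+t\mathbf e_j)-f(x)\}^2dx,$$
where $\mathbf e_j$ is the $j$th unit vector and the integral is over those $x$ for which both points lie in $\mathcal X$.

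## 3. Reinforcement learning trees

### 3.1. Tree construction

As in the theoretical part of ZZK, we study one tree with one-dimensional splits, grown on the whole sample. We truncate fitted values to $[-B,B]$, where $B$ bounds $|f|$. By convexity, our upper bounds also hold for averages of such trees. The parameters are an integer node size $4\le m\le n$, a number $q\in(0,1/2]$, and an integer $p_0\le p$. Ties are broken by a fixed ordering of the variables.

**Table 1.** *The algorithm at a node $A$ with active set $U$. At the root, $A=\mathcal X$ and all variables are active.*

| Step | Operation |
|---|---|
| 1 | If $n_A<m$, stop and predict the truncated mean response, or $0$ if $n_A=0$. |
| 2 | Otherwise, fit the embedded model to $\lfloor n_A/2\rfloor$ randomly chosen observations in $A$. |
| 3 | Compute the importances $T_A(j)$, $j\in U$, from the other observations in $A$. Let $\hat\jmath_A$ be the maximizer. |
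| 4 | Cut side $\hat\jmath_A$ at a fraction of its length drawn uniformly from $[q,1-q]$. |
| 5 | Update the active set and repeat in both daughter nodes, using all their observations. |

### 3.2. Embedded model

The embedded fit $\hat f_A^*:A\to[-B,B]$ is a function of the active coordinates. It is determined by $A$, $U$, $n_A$, its training observations and independent randomization. Its error is
$$e_A=\|\hat f_A^*-f\|_A^2 .$$

We will use two concrete embedded models. A *grid* $\Pi$ divides side $j\in U$ of $A$ into $2^{l_j}$ equal parts and has $|\Pi|\le n_A$ cells. For each grid in a list, compute truncated cell means from half of the training observations. Select the grid that minimizes the sum of squared errors on the other half plus a penalty $\lambda w_\Pi$. Here $\lambda\ge\lambda_0$ is fixed, and $\lambda_0$ is the constant of Lemma 6.4.

- The *isotropic histogram* lists the grids with all $l_j$ equal to a common $l\ge0$, and has $w_\Pi=l+1$. It performs no variable selection.
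- The *sparse histogram* lists all grids, and has $w_\Pi=1+\log|\Pi|+\#\{j:l_j>0\}\log|U|$.

In both cases $\sum_\Pi e^{-w_\Pi}\le1$. For the sparse list, the sum is at most $e^{-1}(1+1/|U|)^{|U|}$.

### 3.3. Variable importance

Let $i,i'$ range over the $k'=\lceil n_A/2\rceil$ observations in Step 3, and set
$$T_A(j)=\frac1{k'(k'-1)}\sum_{i\ne i'}\Big[\{Y_i-\hat f_A^*(X_i^{(-j)},X_{i'}^{(j)})\}^2-\{Y_i-\hat f_A^*(X_i)\}^2\Big].$$
Up to a factor common to all $j$, this is the out-of-bag importance of ZZK averaged over all permutations.

**Definition 3.1.** Let $Z$ be uniform on $A$, and let $Z^{[j]}$ be obtained by independently redrawing its $j$th coordinate. Define
$$v_A(j)=\tfrac12E\{f(Z)-f(Z^{[j]})\}^2,\qquad V_A=\operatorname{Var}f(Z),\qquad M_A(U)=\sum_{j\notin U}v_A(j).$$

### 3.4. Variable muting

The $p_0$ most important variables at the root form a set $\mathcal P^0$. These variables are protected, as are the splitting variables used along the current branch. Any other variable may be muted, that is, removed from the active set. We consider three rules.

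- *No muting* takes $p_0=p$.
- *Progressive muting* is the rule of ZZK. Each split removes the $p_d\ge1$ least important unprotected variables, or all of them if fewer remain.
- *Root muting* removes all variables outside $\mathcal P^0$ at the first split.

A *decision* consists of a splitting variable and the active set passed to the daughters. For the root, and for each active set at other nodes, fix a list containing all decisions that the rule can make. Let $D_0\ge p$ bound the length of the list at the root. Let $D$ bound both the length of the list and $|U|$ at all other nodes. Put
$$\Lambda_0=\log D_0,\qquad\Lambda=\log(4D).$$
One can always take $D_0=D=p2^p$. For root muting one can take $D_0=p^{p_0}$ and $D=p_0$. The signal put at risk by muting is
$$\mu=E\sum_{j\in\mathcal S\setminus\mathcal P^0}v_{\mathcal X}(j).$$

## 4. Theoretical results

The following assumption is in force throughout. It allows dependent covariates and heteroscedastic errors.

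**Assumption 4.1.** The density of $X$ lies in $[1/\vartheta,\vartheta]$. Moreover, $|f|\le B$, and $E(|\epsilon|^l\mid X)\le l!K^l/2$ for all integers $l\ge2$.

Unless stated otherwise, $c,C,C_0$ denote positive constants that depend only on $(q,B,K,\vartheta)$.

For a resolution $h=(h_j)_{j\in\mathcal S}\in(0,1]^{\mathcal S}$, call a box *$h$-coarse* if $\ell_j(A)\ge qh_j$ for $j\in\mathcal S$ and $\ell_j(A)=1$ for $j\notin\mathcal S$. The resolution is used only in the analysis. Let $\theta=1/(2C_0)$, with $C_0$ as in Theorem 4.4 below.

**Assumption 4.2.** There are $\kappa\ge1$ and deterministic numbers $b(A)\ge0$ with the following property. For each fixed $h$-coarse box $A$, each active set $U$ that listed decisions can assign to it, each $k\ge nP(A)/4$ and each $t\ge0$,
$$\Pr\Big(e_A>\frac{\theta V_A}{p_1}+\kappa M_A(U)+b(A)+\frac{\kappa t}{k}\ \Big|\ n_A=k\Big)\le3e^{-t}.$$
We write $\bar b$ for the supremum of $\sum_A|A|b(A)$ over partitions of $\mathcal X$ into $h$-coarse boxes.

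**Remark 4.3.** Every embedded model satisfies this with $b\equiv4B^2$, so only the size of $b$ matters. The term $\theta V_A/p_1$ allows the model to miss a fixed share of the variance in every node. The assumption concerns fixed boxes only. The dependence created by growing the tree is handled in the proof.

We first compare estimated and true importances, and then give the main inequality.

**Theorem 4.4.** *Fix $A$ and $U$, and condition on $n_A=k\ge4$. There is a variable $\zeta_A\ge0$, determined by the data and randomization in $A$, with $\Pr(\zeta_A>t)\le2|U|e^{-t}$ and the following properties.*

*(a) If $i,j\in U$ and $T_A(j)\le T_A(i)$, then*
$$v_A(j)\le C_0\{v_A(i)+e_A+\zeta_A/k\}.$$

*(b) If $p_0\ge p_1$, every $j\in\mathcal S\setminus\mathcal P^0$ satisfies $v_{\mathcal X}(j)\le C_0(e_{\mathcal X}+\zeta_{\mathcal X}/n)$. Hence*
$$\mu\le C_0p_1\{Ee_{\mathcal X}+(1+\log 2p)/n\}.$$

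**Theorem 4.5.** *Suppose that Assumption 4.2 holds at a resolution satisfying*
$$\prod_{j\in\mathcal S}(qh_j)\ge4\vartheta m/n. \tag{4.1}$$
*Then*
$$E\|\hat f-f\|^2\le C\kappa p_1\Big\{\sum_{j\in\mathcal S}\omega_j(h_j)^2+\bar b+\mu+\frac{\Lambda}{m}+\frac{\Lambda_0}{n}\Big\}. \tag{4.2}$$

The idea is to follow each branch until it first splits a noise variable, or a strong variable whose side is already at most $h_j$. The selected variable then has small importance. Because it won the comparison, all active variables have small importance, so the bias is already small. Later splits cannot increase it.

Our first application is the setting of ZZK. Their Assumption 4.6 is a tail bound for the embedded model, which we use in the following form. For every fixed box $A$, every $U\supseteq\mathcal S$, every $k\ge4$, and an independent draw $X$ from $P(\cdot\mid A)$,
$$\Pr\big(|\hat f_A^*(X)-f(X)|>\delta\mid n_A=k\big)\le C'\exp\{-c'\delta k^{\eta(|U|)}\},\qquad\delta>0, \tag{4.3}$$
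where $0<\eta(\cdot)\le1$. The corresponding bound in supremum norm implies (4.3).

**Theorem 4.6.** *Fix $p$ and a Lipschitz function $f$ with $\partial_jf\ne0$ almost everywhere for each $j\in\mathcal S$. Assume (4.3). Use progressive muting with $p_0\ge p_1$, and let $m=\lceil n^\gamma\rceil$ for any $\gamma\in(0,1)$. Put $\eta=\eta(p_0)$. The following hold for large $n$, with constants independent of $n$.*

*(a)*
$$E\|\hat f-f\|^2\le C\big\{n^{-\gamma}+n^{-2(1-\gamma)/p_1}+(\log n)^2n^{-2\eta/(1+p_1\eta)}\big\}.$$

*(b) For every such $f$ and embedded model, $E\|\hat f-f\|^2\ge cn^{-2(1-\gamma)/p_1}$.*

*(c) If $p_0>p_1$, then for each $\eta\in(0,1]$ some instance of these assumptions has $E\|\hat f-f\|^2\ge cn^{-2\eta/(1+p_1\eta)}$ for all $\gamma$.*

**Remark 4.7.** ZZK choose $\gamma$ so that $\psi_1(n^{\gamma-1})\psi_2(n^{\gamma-1})n^{\gamma\eta}\to\infty$. Here $\psi_1(t)\psi_2(t)$ is their lower bound for importance in a cube of side $t$. Lipschitz continuity gives $\psi_1(t)\psi_2(t)\le Ct^2$, so their choice forces $2(1-\gamma)<\gamma\eta$. The middle term in (a) then dominates. Throughout the range of their theorem, therefore,
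$$E\|\hat f-f\|^2\asymp n^{-2(1-\gamma)/p_1}.$$
(Their Lemma 7.1 writes the depth as a multiple of $\gamma\log n$ where $(1-\gamma)\log n$ is needed. By (b), the exponent must vanish as $\gamma\to1$.)

For $\eta\le1/2$, the choice $\gamma=1/(1+p_1\eta)$ gives the exponent $2\eta/(1+p_1\eta)$. By (c), no better exponent follows from (4.3).

Condition (4.3) ignores the fact that $f$ varies less in smaller nodes. Taking this into account gives a stronger conclusion. Let $G_A=\sum_j\ell_j(A)^2\|\partial_jf\|_A^2$, the squared gradient norm after rescaling $A$ to the unit cube. Say that the embedded model has *effective dimension* $d\ge1$ if, for some $\kappa\ge1$ and all $A$, $U$, $k\ge4$, $u\in(0,1]$ and $t\ge0$,
$$\Pr\Big(e_A>\kappa\Big\{M_A(U)+u^2G_A+\frac{u^{-d}+t}{k}\Big\}\ \Big|\ n_A=k\Big)\le3e^{-t}. \tag{4.4}$$
This is the usual bias and variance bound for a $d$-dimensional smoother with bandwidth $u$. At the root it gives the rate $n^{-2/(2+d)}$.

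**Theorem 4.8.** *Fix $p$ and assume (4.4). Let $f\in C^r(\mathcal X)$ for an integer $r\ge1$, with $|\partial_j^rf|\le L$ for all $j$. Put*
$$d_*=p_1-1+\max(1,d/r),\qquad m=\lceil n^{2/(2+d_*)}\rceil .$$
*Without muting, for large $n$,*
$$E\|\hat f-f\|^2\le Cn^{-2/(2+d_*)}$$
*uniformly over such $f$, where $C$ also depends on $(p,d,r,L,\kappa)$. With any muting rule and $p_0\ge p_1$, the same rate holds for each fixed $f$. In particular, for $r\ge d$ the rate is $n^{-2/(2+p_1)}$. The isotropic histogram satisfies (4.4) with $d=p$.*

Even for $f(x)=x^{(1)}$, an isotropic grid has squared bias of order $4^{-l}$ and variance of order $2^{lp}/n$, which balance at $n^{-2/(2+p)}$. RLT turns this embedded model into an estimator with rate $n^{-2/(2+p_1)}$ for every infinitely differentiable $f$. Pure interactions and flat regions are allowed.

Finally, we allow $p$ to diverge and $f$ to be rough. Given $p_1$ exponents $\alpha_j\in(0,1]$, let $\mathcal F$ consist of all $f$ with $|f|\le B$ that depend only on some $p_1$ coordinates and satisfy $\omega_j(t)\le Lt^{\alpha_j}$ in those coordinates. Define $\alpha$ by $p_1/\alpha=\sum_j1/\alpha_j$. These classes contain the anisotropic Hölder classes. They also contain step functions on boxes, with $\alpha_j=1/2$.

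Define $\tilde f$ as follows. On half of the sample, grow one tree for each pair $(m,p_0)$, using root muting and the sparse histogram. Keep the tree with the smallest squared error on the other half. This procedure does not use $p_1$, the $\alpha_j$ or $L$.

**Theorem 4.9.** *For all $n\ge8$ and $p\ge p_1$,*
$$\sup_{f\in\mathcal F}E\|\tilde f-f\|^2\le Cp_1^4\Big\{n^{-2\alpha/(2\alpha+p_1)}+\frac{\log p}{n}\Big\},$$
*where $C$ depends only on $(q,B,K,\vartheta,L,\lambda)$. For fixed $p_1$ and $(\alpha_j)$, uniform design, Gaussian errors and $\log p\le n$, this is the minimax rate.*

## 5. Discussion

### 5.1. Choosing the tuning parameters

The last two terms of (4.2) show what muting contributes. Without muting, the bound charges $\log p$ for each of about $n/m$ nodes. With root muting, it charges $p_0\log p$ once, and then only $\log(4p_0)$ per node. This is why $\log p$ enters Theorem 4.9 additively.

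### 5.2. Computational intensity

The sparse histogram searches up to $(p+1)^{\log_2n}$ grids at the root, so Theorem 4.9 is not a polynomial-time guarantee. That embedded model is itself rate optimal. The content of Theorem 4.9 is that greedy splitting, random cuts, muting and repeated use of the data lose nothing in the rate. Theorem 4.8 gives conditions under which the tree improves on a cheap embedded model.

### 5.3. Future research

Our results do not cover linear combination splits or bootstrap resampling. We have not verified a useful form of Assumption 4.2 for Breiman's forest as the embedded model. The rate in Theorem 4.8 is the Lipschitz minimax rate, and it remains open whether averaging RLTs can exploit the higher smoothness.

## 6. Appendix

The theorems are proved first. The five lemmas they use come afterwards and do not depend on them.

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) in the following form. Suppose $|W|\le2a(|\epsilon|+2B)$, where $a\in[0,2B]$ depends only on covariates. Then $E|W|^l\le l!C^lEa^2$ for $l\ge2$. Hence the mean $\bar W$ of $k$ independent copies satisfies
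$$\Pr\Big(|\bar W-EW|>C\big\{\sqrt{tEa^2/k}+t/k\big\}\Big)\le2e^{-t}. \tag{6.1}$$

Attach to every position in the infinite binary tree an independent cut fraction and an independent random seed for Steps 2 and 3. We condition on all cut fractions throughout, and no bound depends on their values.

A *candidate* $\tau$ is a finite binary tree with a listed decision at each internal node. Its boxes and active sets are deterministic. Let $N(\tau)$ be its number of leaves, and let sums over $A\in\tau$ run over its leaves. The fitted tree $\hat\tau$ and its prunings are random candidates.

### Proof of Theorem 4.4

**Step 1: The mean importance.** Condition on the embedded fit $g=\hat f_A^*$. Draw $(X,Y)$ conditionally on $X\in A$. Obtain $\tilde X$ by replacing $X^{(j)}$ with the $j$th coordinate of an independent such draw. The kernel of $T_A(j)$ is
$$W_j=\{Y-g(\tilde X)\}^2-\{Y-g(X)\}^2.$$
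The density of $(X,\tilde X^{(j)})$ relative to the uniform law lies in $[\vartheta^{-4},\vartheta^4]$. Therefore $I_j=E\{f(X)-f(\tilde X)\}^2$ lies between $2\vartheta^{-4}v_A(j)$ and $2\vartheta^4v_A(j)$. Also, $(f-g)^2$ has mean at most $\vartheta^4e_A$ at both $X$ and $\tilde X$. Since
$$EW_j=E\{f(X)-g(\tilde X)\}^2-E\{f(X)-g(X)\}^2,$$
we obtain
$$I_j/2-2\vartheta^4e_A\le EW_j\le2I_j+2\vartheta^4e_A.$$

**Step 2: Concentration.** With $a=|g(X)-g(\tilde X)|$, we have $|W_j|\le2a(|\epsilon|+2B)$ and $Ea^2\le C(I_j+e_A)$.

Following Hoeffding (1963), write $T_A(j)$ as an average, over orderings of the $k'$ observations, of means over $\lfloor k'/2\rfloor\ge k/6$ disjoint pairs. By Jensen's inequality, the moment generating function bound behind (6.1) also holds for $T_A(j)$. Using $2\sqrt{xy}\le x+y$, we find a constant $C_1$ such that
$$|T_A(j)-EW_j|\le(I_j+e_A)/4+C_1t/k$$
with probability at least $1-2e^{-t}$.

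Let $\zeta_A$ be the least $t\ge0$ for which this holds for all $j\in U$. A union bound gives its tail. By Step 1, for all $j\in U$,
$$cv_A(j)-C(e_A+\zeta_A/k)\le T_A(j)\le C\{v_A(j)+e_A+\zeta_A/k\}.$$
This proves (a).

**Step 3: The protected set.** If $j\in\mathcal S\setminus\mathcal P^0$ and $p_0\ge p_1$, then $\mathcal P^0$ contains a noise variable $i$. We have $T_{\mathcal X}(j)\le T_{\mathcal X}(i)$ and $v_{\mathcal X}(i)=0$. Part (b) follows from (a) and $E\zeta_{\mathcal X}\le1+\log2p$. ∎

### Proof of Theorem 4.5

The loss is at most $4B^2$, so we may assume $\Lambda\le qm/2$ and $\Lambda_0\le n$. Lemma 6.3 then applies. Write $\rho=\Lambda/m+\Lambda_0/n$.

**Step 1: Estimation error.** Let $f_\tau$ be the $L^2(P)$ projection of $f$ onto functions constant on the leaves of $\tau$. Let $\hat f_\tau$ be the truncated histogram on those leaves, and put $R(\tau)=\sum_{A\in\tau}(nP(A)-2n_A)_+$.

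By Lemma 6.2, Lemma 6.3(b) applies to $R(\tau)/2$ and to $cn\|\hat f_\tau-f_\tau\|^2$. Thus, for any pruning $\tau^*$ of $\hat\tau$,
$$E\|\hat f-f_{\hat\tau}\|^2\le C\rho,\qquad ER(\tau^*)\le Cn\rho. \tag{6.2}$$
By orthogonality, and because $\hat\tau$ refines $\tau^*$,
$$\|\hat f-f\|^2\le\|\hat f-f_{\hat\tau}\|^2+\vartheta\sum_{A\in\tau^*}|A|V_A. \tag{6.3}$$

**Step 2: Pruning.** Call the split at $A$ *unnecessary* if $\hat\jmath_A\notin\mathcal S$, or if $\hat\jmath_A=j\in\mathcal S$ and $\ell_j(A)\le h_j$. Obtain $\tau^*$ by stopping each branch at the first node that is terminal or has an unnecessary split. Every earlier split cuts a strong side longer than $h_j$. Hence all leaves of $\tau^*$ are $h$-coarse.

Call a box *thin* if $n_A<nP(A)/4$. A thin box has $nP(A)\le2(nP(A)-2n_A)$, so
$$\sum_{A\in\tau^*\text{ thin}}|A|V_A\le2\vartheta B^2R(\tau^*)/n. \tag{6.4}$$

Let $\mathcal A$ be the set of remaining leaves of $\tau^*$. By (4.1), each $A\in\mathcal A$ has $n_A\ge n|A|/(4\vartheta)\ge m$. It is therefore split in $\hat\tau$, and its split is unnecessary. Grouping these leaves by splitting variable, Lemma 6.1(c) gives
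$$\sum_{A\in\mathcal A}|A|v_A(\hat\jmath_A)\le q^{-1}\sum_{j\in\mathcal S}\omega_j(h_j)^2. \tag{6.5}$$
The active set $U_A$ always contains $\mathcal P^0$. Hence Lemma 6.1(b) gives
$$E\sum_{A\in\mathcal A}|A|M_A(U_A)\le\mu. \tag{6.6}$$

**Step 3: Fluctuations at the selected nodes.** At each leaf of a fixed candidate that is $h$-coarse and not thin, carry out Steps 2 and 3 of Table 1 with the seed of that position. Set
$$Z_A=\zeta_A+\frac{n_A}{\kappa}\Big(e_A-\frac{\theta V_A}{p_1}-\kappa M_A(U_A)-b(A)\Big)_+ .$$
At other leaves, set $Z_A=0$.

Condition on which observations fall in which leaf. The samples in different leaves are then independent, and each is i.i.d. from the corresponding conditional law. Theorem 4.4 and Assumption 4.2 give $\Pr(Z_A>2t)\le5|U_A|e^{-t}$, and so $Ee^{Z_A/4}\le6|U_A|$. We have $|U_A|\le D$ unless $A$ is the root, where $|U_A|\le D_0$. Consequently,
$$E\exp\Big(\tfrac14\sum_{A\in\tau}Z_A\Big)\le\exp\{\Lambda_0+2\Lambda N(\tau)\}.$$
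Lemma 6.3(b) now yields
$$E\sum_{A\in\mathcal A}Z_A\le Cn\rho. \tag{6.7}$$

**Step 4: The bias.** For $A\in\mathcal A$, Lemma 6.1(a) and Theorem 4.4(a) give
$$\begin{aligned}V_A&\le M_A(U_A)+C_0p_1\{v_A(\hat\jmath_A)+e_A+\zeta_A/n_A\}\\&\le M_A(U_A)+C_0\theta V_A+C_0p_1\{v_A(\hat\jmath_A)+\kappa M_A(U_A)+b(A)+\kappa Z_A/n_A\}.\end{aligned}$$
Since $C_0\theta=1/2$, the term in $V_A$ can be moved to the left. Multiply by $|A|$, use $|A|/n_A\le4\vartheta/n$, and sum. By (6.5)–(6.7),
$$E\sum_{A\in\mathcal A}|A|V_A\le C\kappa p_1\Big\{\sum_{j\in\mathcal S}\omega_j(h_j)^2+\mu+\bar b+\rho\Big\}.$$
Combining this with (6.2)–(6.4) proves (4.2). ∎

### Proof of Theorem 4.6

Constants here may depend on everything except $n$. In particular, $\Lambda$ and $\Lambda_0$ are constants.

**Step 1: A uniform bound for the embedded fits.** Take all $h_j$ equal to
$$h=C\max\{n^{-(1-\gamma)/p_1},\,n^{-\eta/(1+p_1\eta)}\},$$
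with $C$ large enough for (4.1). An $h$-coarse node has volume at least $1/n$, and so has depth at most $(\log n)/q$. Over all candidates, there are therefore at most $n^C$ triples consisting of a position, an $h$-coarse box and an active set.

Fix such a triple with $U\supseteq\mathcal S$, and condition on $n_A\ge4$. Let $\delta=C_2(\log n)n_A^{-\eta(|U|)}$, and let $\pi$ be the $P(\cdot\mid A)$ measure of $\{|\hat f^*_A-f|>\delta\}$. Then $e_A\le\delta^2+4B^2\vartheta^2\pi$. By (4.3) and Markov's inequality, $\Pr(\pi>1/n)\le C'n^{1-c'C_2}$. Choose $C_2$ large. With probability $1-O(1/n)$, all these triples with $n_A\ge4$ satisfy
$$e_A\le C(\log n)^2n_A^{-2\eta(|U|)}+C/n. \tag{6.8}$$

**Step 2: The first $p$ levels.** For $j\in\mathcal S$, the quantity $v_A(j)$ is positive and continuous in the endpoints of $A$. By compactness, it is bounded away from zero over boxes with all sides at least $q^p$.

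Only boundedly many candidate nodes have depth below $p$. With probability $1-O(1/n)$, all of them have $n_A\ge cn$ and $\zeta_A\le C\log n$. Let $\Omega$ be the intersection of this event with that of Step 1.

On $\Omega$ and for large $n$, Theorem 4.4(b) gives $\mathcal S\subseteq\mathcal P^0$. Induction on depth, using Theorem 4.4(a) and (6.8), shows that every node of $\hat\tau$ at depth below $p$ is $h$-coarse, has $e_A\le\theta V_A/p_1$, and splits a strong variable. No new variable becomes protected at these levels. All deeper nodes therefore have active set $\mathcal P^0$.

A deeper node that is $h$-coarse and not thin has $n_A\ge cnh^{p_1}\ge cn^{1/(1+p_1\eta)}$. By (6.8), it satisfies
$$e_A\le b:=C(\log n)^2n^{-2\eta/(1+p_1\eta)}+C/n.$$

**Step 3: Proof of (a).** For the analysis only, modify the embedded model at $h$-coarse nodes that are not thin. Whenever $e_A>\theta V_A/p_1+b$, replace the fit by the uniform average of $f$ over the muted coordinates in $A$. By the Efron–Stein inequality, this replacement has error at most $M_A(U)$.

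The modified model satisfies Assumption 4.2 with $\kappa=1$ and $b(A)=b$. On $\Omega$, no replacement occurs in the tree, so the two trees agree. Their risks thus differ by $O(1/n)$, and the modified tree has $\mu=O(1/n)$. Since $\omega_j(h)\le Ch$, Theorem 4.5 proves (a).

**Step 4: Proof of (b).** For $j\in\mathcal S$, define
$$a_j(x)=\inf_{I\ni x^{(j)}}|I|^{-2}\operatorname{Var}_{z\sim\mathrm{Unif}(I)}f(x^{(-j)},z),$$
where $I$ ranges over nondegenerate closed subintervals of $[0,1]$. By continuity, rational endpoints suffice, so $a_j$ is measurable.

Where $\partial_jf(x)$ exists, the ratio tends to $\{\partial_jf(x)\}^2/12$ as $|I|\to0$. Moreover, $|I|$ times the variance is nondecreasing under inclusion of intervals. Hence $a_j>0$ almost everywhere. Choose $a_0>0$ such that $a=\min_ja_j$ is at least $a_0$ on a set of volume at least $3/4$.

For every box $A$,
$$|A|V_A\ge\max_{j\in\mathcal S}\ell_j(A)^2\int_Aa\ge|A|^{2/p_1}\int_Aa.$$
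In a partition with $N$ leaves, those of volume below $1/(2N)$ occupy volume at most $1/2$. Every function constant on the leaves therefore has loss at least $a_0(2N)^{-2/p_1}/(4\vartheta)$. Jensen's inequality and Lemma 6.3(a) prove (b).

**Step 5: Proof of (c).** Take uniform design and $f(x)=\sum_{j\le p_1}x^{(j)}$, and break ties in favor of the largest index. Write $\ell(A)=\max_{j\in\mathcal S}\ell_j(A)$.

Let the embedded model return $f$ if $U\supseteq\mathcal S$ and $\ell(A)>n_A^{-\eta}$. Otherwise, let it return the value of $f$ at the center of $A$. For $U\supseteq\mathcal S$ its supremum error is at most $p_1n_A^{-\eta}$, so (4.3) holds. A constant fit makes all importances zero. Since $|U|\ge p_0>p_1$, a noise variable is then selected.

Choose $\delta\asymp n^{-\eta/(1+p_1\eta)}$ such that $1/\delta$ is an integer and $2^{p_1+1}n\delta^{p_1}\le\delta^{-1/\eta}$. By Chernoff's bound, with probability tending to one, every cell of the $\delta$-grid in the strong coordinates contains at most $2n\delta^{p_1}$ observations.

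A box with $\ell(A)\le\delta$ is covered by $2^{p_1}$ such cells. It then has $\ell(A)\le\delta\le n_A^{-\eta}$, so it is never split on a strong variable. Hence every leaf has $\ell(A)\ge q\delta$, and the loss is at least $q^2\delta^2/12$. ∎

### Proof of Theorem 4.8

**Step 1: Interpolation.** For $g\in C^r[0,1]$ and $0<s\le1$,
$$\|g'\|_2^2\le C_r\{s^{-2}\|g\|_2^2+s^{2r-2}\|g^{(r)}\|_2^2\}$$
(Adams and Fournier, 2003, Theorem 5.2). Rescale $A$ to the unit cube. On each line in direction $j$, apply this inequality to $f$ minus its mean on that line. Integrate over the other coordinates, sum over $j\in\mathcal S$, and use $v_A(j)\le V_A$. With $\ell=\max_{j\in\mathcal S}\ell_j(A)$, this gives
$$s^2G_A\le C\{V_A+(s\ell)^{2r}\}. \tag{6.9}$$

**Step 2: Verifying Assumption 4.2.** Take all $h_j$ equal to $h=Cn^{-1/(2+d_*)}$. Since $d_*\ge p_1$, condition (4.1) holds for large $C$.

For an $h$-coarse box, put $s=\min(1,h^{1/r}/\ell)$ and $u=c_1s$. If the constant $c_1\in(0,1]$ is small enough, (6.9) gives
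$$\kappa u^2G_A\le\theta V_A/p_1+Ch^2.$$
We have $qh\le\ell\le1$ and $|A|\ge\ell(qh)^{p_1-1}$. So, for $k\ge nP(A)/4$,
$$\frac{u^{-d}}k\le\frac{C\max\{\ell^{-1},\ \ell^{d-1}h^{-d/r}\}}{nh^{p_1-1}}\le\frac{Ch^{-d_*}}n\le Ch^2.$$
Thus (4.4) implies Assumption 4.2 with $b(A)=Ch^2$. Applying (6.9) at the root with $s=1$ gives $G_{\mathcal X}\le C$, and hence $\omega_j(h)^2\le Ch^2$. Theorem 4.5 now bounds the risk by $C(h^2+\mu)$.

**Step 3: Muting.** Without muting, $\mu=0$. The same is true if $f$ is constant. Otherwise, let $v_*$ be the smallest positive $v_{\mathcal X}(j)$, and fix $u$ with $C_0\kappa u^2G_{\mathcal X}\le v_*/2$. By (4.4) and Theorem 4.4(b), the probability that $\mathcal P^0$ misses a variable of positive importance is $O(e^{-cn})$. Hence $\mu=O(e^{-cn})$.

**Step 4: The isotropic histogram.** Given $u$, choose $l$ with $u/2<2^{-l}\le u$. The corresponding grid has $w_\Pi\le|\Pi|\le(2/u)^p$. In the notation of Lemma 6.5, the one-dimensional Poincaré inequality gives $\sum_j\beta_A(j,l)\le4^{-l}G_A$.

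If $|\Pi|\le k$, Lemma 6.5 proves (4.4) with $d=p$. Otherwise $u^{-p}/k\ge2^{-p}$, and (4.4) follows from $e_A\le4B^2$. ∎

### Proof of Theorem 4.9

**Step 1: One suitable tree.** Consider a tree grown on $n$ observations with $p_0=p_1$, so that $\Lambda_0=p_1\log p$ and $\Lambda=\log(4p_1)$. Set
$$m=\lceil4n^{2\alpha/(2\alpha+p_1)}\rceil,\qquad\delta=q^{-\alpha}(4\vartheta m/n)^{\alpha/p_1},\qquad h_j=\delta^{1/\alpha_j}.$$
Then $\delta\le Cn^{-\alpha/(2\alpha+p_1)}$. If $\delta>1$, the asserted bound holds for any estimator bounded by $B$. We may therefore assume $\delta\le1$. Then $m\le n$, and (4.1) holds with equality.

For an $h$-coarse box $A$ and $j\in\mathcal S$, let $l_j\ge0$ be the least integer with $2^{-l_j}\ell_j(A)\le h_j$. The resulting width lies in $[qh_j,h_j]$. Consider the grid that uses these $l_j$ on $\mathcal S\cap U$ and cuts no other side. For $k\ge nP(A)/4$,
$$|\Pi|\le\frac{|A|}{\prod_{j\in\mathcal S}qh_j}\le\frac km,\qquad w_\Pi\le|\Pi|+p_1\log|U|.$$
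The quantity $p_1\log|U|/k$ equals $\Lambda_0/n$ at the root and is at most $p_1\Lambda/m$ elsewhere. By Lemma 6.5, Assumption 4.2 holds, even without the term $\theta V_A/p_1$, with $\kappa=C$ and
$$b(A)=C\Big\{\sum_{j\in\mathcal S}\beta_A(j,l_j)+\frac{p_1\Lambda}m+\frac{\Lambda_0}n\Big\}.$$

Put $Q=p_1L^2\delta^2+p_1\Lambda/m+\Lambda_0/n$. Applying Lemma 6.1(c) to the slabs that define $\beta_A(j,l_j)$ gives $\bar b\le CQ$. Integrating the tail bound at the root gives $Ee_{\mathcal X}\le CQ$. Hence $\mu\le Cp_1Q$ by Theorem 4.4(b). Theorem 4.5 bounds the risk by
$$Cp_1^2Q\le Cp_1^4\{n^{-2\alpha/(2\alpha+p_1)}+(\log p)/n\}.$$

**Step 2: Adaptation.** Apply Step 1 to the first half of the sample. Conditionally on that half, apply Lemma 6.4 to the at most $np$ trees, with equal weights $\log(np)$. Selection multiplies the risk bound by $3$ and adds $C\log(np)/n$. Since $(\log n)/n\le Cn^{-2/3}\le Cn^{-2\alpha/(2\alpha+p_1)}$, the upper bound follows.

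**Step 3: The lower bound.** This part is standard; see Yang and Tokdar (2015) for the isotropic case, and Tsybakov (2009, Chapter 2) for the Assouad and Fano lemmas.

Put $\delta=n^{-\alpha/(2\alpha+p_1)}$. Divide the strong coordinates into equal boxes with sides $h_j\asymp\delta^{1/\alpha_j}$. On each box, place either zero or a product of tent functions with height $c\delta$. Increments of length $t$ in direction $j$ are at most $Cc\delta\min(1,t/h_j)$, so all these functions lie in $\mathcal F$ for small $c$. Changing one box gives Kullback–Leibler divergence of order $c^2n\delta^{2+p_1/\alpha}=c^2$. Assouad's lemma gives a lower bound of order $\delta^2$.

The $p$ functions $a(x^{(j)}-1/2)$ with $a^2=c(\log p)/n$ also lie in $\mathcal F$. Their squared distances are $a^2/6$, and their divergences are at most $Cc\log p$. For $p\ge3$, Fano's lemma gives a lower bound of order $(\log p)/n$. For $p=2$ that term is dominated by $\delta^2$. ∎

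### Auxiliary lemmas

**Lemma 6.1.**

*(a) We have $\max_jv_A(j)\le V_A\le\sum_{j\in\mathcal S}v_A(j)$, and $v_A(j)=0$ for $j\notin\mathcal S$.*

*(b) Disjoint boxes $A_i\subseteq A$ satisfy $\sum_i|A_i|v_{A_i}(j)\le|A|v_A(j)$.*

*(c) Disjoint boxes with $qh\le\ell_j(A_i)\le h$ satisfy $\sum_i|A_i|v_{A_i}(j)\le\omega_j(h)^2/q$.*

**Proof.** The upper bound on $V_A$ is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). The quantity $|A|v_A(j)$ is the minimum of $\int_A(f-g)^2$ over functions $g$ that do not depend on $x^{(j)}$. This gives the rest of (a). Restricting the minimizer to each $A_i$ gives (b). For (c), use the identity
$$|A|v_A(j)=\frac1{\ell_j(A)}\int_0^{\ell_j(A)}\int_{\{x,\,x+t\mathbf e_j\in A\}}\{f(x+t\mathbf e_j)-f(x)\}^2dx\,dt.$$
Bound the first factor by $1/(qh)$, extend the outer integral to $[0,h]$, and sum over the boxes. ∎

**Lemma 6.2.** *Fix a partition with $N$ cells, and take $k$ observations with any design law $P$. Let $\bar f$ be the $L^2(P)$ projection of $f$ on the partition, and let $\hat g$ be the truncated histogram. Put $R=\sum_A(kP(A)-2n_A)_+$. Then*
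$$Ee^{R/2}\le2^N,\qquad E\exp(ck\|\hat g-\bar f\|^2)\le2^N.$$

**Proof.** The variable $R$ is the maximum of $kP(H)-2n_H$ over the $2^N$ unions $H$ of cells. Since $Ee^{-n_H}\le\exp\{-(1-e^{-1})kP(H)\}$ and $1-e^{-1}>1/2$, the first bound follows.

Let $d_A\le2B$ be the value of $|\hat g-\bar f|$ on $A$. Given the cell memberships, the $d_A$ are independent. Bernstein's inequality gives $\Pr(d_A>x)\le2e^{-cn_Ax^2}$ for $x\le2B$, and the probability is zero for larger $x$. Thus $E\exp(c'\sum_An_Ad_A^2)\le2^N$ for small $c'$. Finally,
$$k\|\hat g-\bar f\|^2\le2\sum_An_Ad_A^2+4B^2R.$$
The Cauchy–Schwarz inequality gives the second bound. ∎

**Lemma 6.3.** *Suppose $\Lambda\le qm/2$ and $\Lambda_0\le n$.*

*(a) $EN(\hat\tau)\le Cn/m$.*

*(b) Suppose that nonnegative variables $F(\tau)$ satisfy $Ee^{F(\tau)}\le\exp\{\Lambda_0+2\Lambda N(\tau)\}$ for each fixed candidate. Then every random pruning $\tau^*$ of $\hat\tau$, including $\hat\tau$ itself, satisfies*
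$$EF(\tau^*)\le C(\Lambda_0+n\Lambda/m).$$

**Proof.** There are at most $4^\nu$ binary tree shapes with $\nu$ internal nodes. Hence there are at most $e^{\Lambda_0+\Lambda\nu}$ such candidates.

(a) Fix one with $\nu\ge1$. We bound the probability that all its internal nodes contain at least $m$ observations. Let $A_1,\dots,A_J$ be the internal nodes that have no internal daughter. They are disjoint, so the probability is zero unless $mJ\le n$.

Call a node *small* if its volume is below $m/(\vartheta n)$. The internal nodes that are not small generate a partition into boxes of volume at least $qm/(\vartheta n)$. There are thus at most $\vartheta n/(qm)$ of them.

Let $s_i$ count the small nodes on the path to $A_i$, including $A_i$. Every small internal node lies on one of these paths, so $\sum_is_i\ge\nu-\vartheta n/(qm)$. If $s_i\ge1$, then $nP(A_i)\le me^{-q(s_i-1)}$. A union bound over disjoint sets of $m$ observations bounds the required probability by
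$$\prod_{i:s_i\ge1}\frac{\{nP(A_i)\}^m}{m!}\le\exp\Big\{(1+q)mJ-qm\sum_is_i\Big\}\le e^{3\vartheta n-qm\nu}.$$

If $\hat\tau$ has at least $\nu$ internal nodes, it has a pruning with exactly $\nu$. Summing over candidates, this has probability at most $e^{4\vartheta n-qm\nu/2}$. Summing the minimum of this bound and $1$ over $\nu$ proves (a).

(b) Put $H(\tau)=F(\tau)-2\Lambda_0-(3\Lambda+1)N(\tau)$. By Jensen's inequality,
$$EH(\tau^*)\le\log\sum_\tau Ee^{H(\tau)}\le\log\sum_{N\ge1}e^{-N}\le0.$$
Now use $N(\tau^*)\le N(\hat\tau)$ and (a). ∎

**Lemma 6.4.** *There is $\lambda_0=\lambda_0(B,K)\ge1$ with the following property, for any design law. Let $g_i$ be finitely many fixed functions bounded by $B$, with losses $r_i=\|g_i-f\|^2$ and weights satisfying $\sum_ie^{-w_i}\le1$. Let $\hat\imath$ minimize the sum of squared errors on $k$ observations plus $\lambda w_i$, where $\lambda\ge\lambda_0$. Then, with probability at least $1-2e^{-t}$,*
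$$r_{\hat\imath}\le\min_i\{3r_i+4\lambda(w_i+t)/k\}.$$

**Proof.** Let $\Delta_i$ be the sample mean of $\{Y-g_i(X)\}^2-\{Y-f(X)\}^2$. Apply (6.1) with $a=|g_i-f|(X)$ and take a union bound. With the stated probability,
$$|\Delta_i-r_i|\le r_i/2+\lambda_0(w_i+t)/k\quad\text{for all }i.$$
On this event, for every $i$,
$$\frac{r_{\hat\imath}}2\le\Delta_{\hat\imath}+\frac{\lambda(w_{\hat\imath}+t)}k\le\Delta_i+\frac{\lambda(w_i+t)}k\le\frac{3r_i}2+\frac{2\lambda(w_i+t)}k.\qquad∎$$

**Lemma 6.5.** *Let $\beta_A(j,l)$ be the average of $v_{A'}(j)$ over the $2^l$ equal slabs $A'$ obtained by cutting only side $j$ of $A$. For either histogram model and any listed grid $\Pi$, conditionally on $n_A=k\ge4$,*
$$e_A\le C\lambda\Big\{M_A(U)+\sum_{j\in\mathcal S\cap U}\beta_A(j,l_j)+\frac{|\Pi|+w_\Pi+t}{k}\Big\}$$
*with probability at least $1-3e^{-t}$.*

**Proof.** By Lemma 6.1(a) and (b), the average of $V_{A'}$ over the cells $A'$ of $\Pi$ is at most $M_A(U)+\sum_{j\in\mathcal S\cap U}\beta_A(j,l_j)$.

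Each half of the training sample has at least $k/7$ observations. By Lemma 6.2 and Markov's inequality, the histogram on $\Pi$ has estimation error at most $C(|\Pi|+t)/k$ under $P(\cdot\mid A)$, except with probability $e^{-t}$. Now apply Lemma 6.4 conditionally on the first half. Squared norms under $P(\cdot\mid A)$ and under the uniform law on $A$ differ by a factor of at most $\vartheta^2$, which completes the proof. ∎
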